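# Shocks That Remove the Eulerian Attractor of the Minority Game

Claude

*Autonomous unpublished manuscript*

## Abstract

The crowded Minority Game is believed to recover from a shock to its strategy scores by locking into an Eulerian trail of the de Bruijn graph. We ask how many agents this requires. We consider $N$ agents, each with two random strategies from the full strategy space, with $P$ histories and the sign payoff. The shock adds an independent, broadly and uniformly distributed real payoff at each history. Let $P\to\infty$. If $N\ge P^3\log^4P$, the game reaches an Eulerian orbit with probability tending to one. If $P^{2+\varepsilon}\le N\le P^{8/3-\varepsilon}$, then with probability at least $1/e-o(1)$ no Eulerian orbit can be reached at all, even by overriding finitely many outcomes. Bounded scores and $N\gg P^2$ therefore do not guarantee an Eulerian attractor.

## 1 Introduction

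In the crowded phase of the Minority Game (MG) of Challet and Zhang [1], the outcomes that follow a given history tend to alternate. Jefferies, Hart and Johnson [2] explained this by treating the game as a deterministic map. They argued that, for the sign payoff and small quenched disorder, a large random shock to the scores dies away and leaves the game on an Eulerian trail of period $2P$. Their measure of disorder, defined for the reduced strategy space, is small when $N\gg P^2$.

Manuca et al. [3] had estimated that alternation dominates once $N$ exceeds about $P$. Wawrzyniak and Wiślicki [4] identified attractors with Eulerian trails for populations large enough to represent all strategies equally. Acosta et al. [5] proved strict period-two dynamics for the complete population. To our knowledge, earlier work does not decide whether a random population of polynomial size has an Eulerian orbit to return to.

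Here we show that it often has none, far inside the crowded phase. A shock fixes a conserved class of states. In the range we study, this class contains on average at most about one Eulerian orbit. The competing cycles behave almost independently, like the possible fixed points of a random map, so all of them can fail.

The rest of this section states the model and the result. Section 2 describes the classes. Section 3 treats the disorder and counts orbits. Section 4 shows that competing cycles are well separated, and Sec. 5 deduces that all can fail together. Section 6 concludes.

An odd number $N$ of agents observe the last $m$ outcomes, which form a history $\mu$ taking $P=2^m$ values. Each agent holds two independent uniform strategies $a\in\{-1,1\}^P$ and plays the one with the higher score. The attendance $A$ is the sum of the actions. The outcome is 1 if $A<0$ and 0 otherwise, and each score $S_a$ changes by $-a^\mu\operatorname{sgn}A$.

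Scores produced by payoffs have the form $S_a=a\cdot x$ with $x\in\mathbb R^P$. We model the shock by taking $x[0]$ uniform on $[-R,R]^P$, independently of the strategies, where $R$ is any positive multiple of $P$. The initial history is arbitrary and fixed. An *Eulerian orbit* is a periodic orbit of the game that uses every edge of the de Bruijn graph once per period.

**Theorem.** *In this model, fix $\varepsilon>0$ and let $m\to\infty$.*

*(i) Suppose $P^{2+\varepsilon}\le N\le P^{8/3-\varepsilon}$. With probability at least $1/e-o(1)$, no finite sequence of outcomes leads from the initial state to an Eulerian orbit.*

*(ii) Suppose $N\ge P^3\log^4P$. With probability $1-o(1)$, the game enters an Eulerian orbit, and it enters the same orbit if any finite number of outcomes are overridden.*

Below, "w.h.p." means with probability $1-o(1)$. The letters $c,C$ denote positive constants and $L$ denotes a fixed power of $\log P$. All three may change from line to line.

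## 2 The MG as a map on conserved classes

As in Ref. [6], let $\omega_i$ and $\xi_i$ be half the sum and half the difference of the strategies of agent $i$. In the state $(x,\mu)$,
$$A^\mu(x)=\sum_{i=1}^N\left[\omega_i^\mu+\xi_i^\mu\operatorname{sgn}(\xi_i\cdot x)\right].\tag{1}$$
Outcome 1 raises $x_\mu$ by one and outcome 0 lowers it by one. The fractional part $\phi\in[-\frac12,\frac12)^P$ of $x$ is therefore conserved. It is uniform, so almost surely distinct strategies never tie and $A$ is odd.

Write $(v,0)$ and $(v,1)$ for the edges leaving a vertex $v$ of the de Bruijn graph. An integer function $g$ on the edges, of either sign, is a *flow* from $(x,\mu)$ to $(x',\mu')$ if its outflow minus its inflow is $\delta_\mu-\delta_{\mu'}$ and
$$g(v,1)-g(v,0)=x'_v-x_v\quad\text{for all }v.$$
States joined by flows form a *class*. Every sequence of outcomes preserves the class.

**Lemma 1.** *(a) The flow between two states of a class is unique up to an additive constant. The constant can be chosen so that $\|g\|_1\le4m(\|x'-x\|_1+2)$ and, if $\|x'-x\|_\infty\le2$, also $\|g\|_\infty\le3m$.*

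*(b) Given $\phi$, the initial class is uniform among the finitely many classes with fractional part $\phi$.*

*Proof.* Let $n$ be the outflow, and let $T$ send half the mass at each vertex along each outgoing edge. The flow conditions read
$$n=Tn+e+\delta_\mu-\delta_{\mu'},$$
where $e(v)$ is $\pm\frac12$ times the sum of $x'-x$ over the two predecessors of $v$. The operator $T$ does not increase either norm, and $T^mn$ is a constant $\bar n$. Hence $\|n-\bar n\|\le m\|e+\delta_\mu-\delta_{\mu'}\|$ in both norms. For equal states this makes $g$ constant, which gives uniqueness. In general, subtracting from $g$ the integer nearest to $\bar n/2$ gives the bounds.

If $\mu=\mu'$ and $x'-x\in2P\mathbb Z^P$, then $n=\sum_{j<m}T^je$ is an even integer solution and defines a flow. The classes are thus the cosets of a lattice containing $2P\mathbb Z^P$. The integer part of $x[0]$ is uniform modulo $2P$, which proves (b). ∎

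In particular, a periodic orbit uses all edges equally often. At any of its turns, the most recent exits from the other vertices form a tree directed towards the current vertex.

**Lemma 2.** *Let $g$ be a flow with $\mu'=\mu$, whose two outgoing values are equal at $\mu$ and differ by at most one elsewhere. Suppose that one spanning tree directed towards $\mu$ always selects an outgoing edge of largest value, and another always selects one of smallest value. Then $g$ is constant.*

*Proof.* Call an edge maximal if it carries $\max g$. By conservation, each vertex has at least as many maximal incoming edges as maximal outgoing edges. Summing over vertices shows that the numbers are equal. So if a maximal edge enters $v\ne\mu$, the first tree leaves $v$ by a maximal edge. Following this tree, we find that the edges leaving $\mu$ carry $\max g$. The second tree shows in the same way that they carry $\min g$. ∎

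A *cube* is a set $\prod_v\{\theta_v,\theta_v+1\}$ with $\theta\equiv\phi \pmod 1$. A cube and a closed Eulerian trail define an *Eulerian cycle* of $2P$ states, in which $x_v$ takes its upper value when the latest outcome at $v$ was 1. Such a cycle is an orbit only if Eq. (1) produces its outcomes. The next statement is a form of the Eulerian property of rotor walks [7,8].

**Lemma 3.** *Each class has exactly one Eulerian cycle in each cube. Every state of a periodic orbit lies on the Eulerian cycle of its class in the cube spanned by the latest move of each coordinate.*

*Proof.* Consider two states of one class and one cube, at the same vertex $\mu$ and with the same $x_\mu$. Suppose that each lies on a periodic walk whose latest moves span that cube. Their last-exit trees satisfy Lemma 2, so the states are equal.

Now start anywhere in the class. Move the current coordinate towards its pair of cube values, or between them once it is there. This walk becomes periodic inside the cube. By the observation above, it repeats after two visits to a vertex, so it is an Eulerian cycle. The same observation gives uniqueness and the second statement. ∎

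There are $2^P/2P$ closed Eulerian trails [9]. By Lemmas 1(b) and 3, **for each $\phi$ and each cube, the trail selected by the initial class is uniform.**

## 3 Disorder in the attendance

### Bounded scores and large populations

Fix $x$ and put $Y=\sum_{v\ne\mu}\xi^vx_v$ for one random agent. The mean attendance is
$$\bar A^\mu(x)=\tfrac N2\operatorname{sgn}(x_\mu)\Pr(|Y|<|x_\mu|).\tag{2}$$
The variable $Y$ is the difference of two independent, identically distributed variables, each lying in $[-\|x\|_2,\|x\|_2]$ with probability at least $3/4$. Cut this interval into pieces of length $|x_\mu|$. Cauchy–Schwarz bounds from below the chance that both fall in the same piece, and gives
$$|\bar A^\mu(x)|\ge cN|x_\mu|/\|x\|_2.\tag{3}$$

Call a turn *outward* if $x_\mu$ moves away from zero. The Vapnik–Chervonenkis inequality for half-spaces gives, w.h.p.,
$$\sup_{x,\mu}|A^\mu(x)-\bar A^\mu(x)|\le C\sqrt{NP\log N}.$$
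For $N\ge P^{2+\varepsilon}$, Eq. (3) then excludes outward turns with $|x_\mu|\ge\|x\|_\infty/2$. All trajectories are therefore bounded and eventually periodic. Considering the turn that attains the largest $|x_\mu|$ shows that periodic orbits have $\|x\|_\infty<2$. We restrict attention to such states, for which each coordinate has three possible cube intervals.

*Proof of Theorem (ii).* W.h.p. the $j$-th smallest $|\phi_v|$ is at least $j/(P\log P)$ for every $j$. Suppose that a periodic orbit in the initial class has an outward turn. Choose one with the largest $|x_\mu|$, and let $j\ge1$ be the number of vertices with $|\phi_v|\le|x_\mu|$.

All other coordinates alternate across zero. By Lemma 3, the chosen state lies on one of at most $3^j$ cycles, which do not depend on the strategies. By Eq. (3) and Hoeffding's inequality, the probability of such a turn is at most
$$\sum_{j\ge1}2P\,3^j\exp\left(-\frac{cNj^2}{P^3\log^2P}\right)=o(1).$$
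So every periodic orbit of the class lies in the cube straddling zero, and equals its unique Eulerian cycle. ∎

### Fluctuations at several turns

From now on $P^{2+\varepsilon}\le N\le P^{8/3-\varepsilon}$. Put
$$z=\sqrt{P^3/N},\qquad W=\frac{z\log P}{P},\qquad\kappa=N\sqrt{\frac3{\pi P}},\qquad h=\frac\kappa P.$$
Thus $P^{1/6+\varepsilon/2}\le z\le P^{1/2-\varepsilon/2}$, and $h^2=3N/(\pi z^2)\ge P$ for large $P$. The *soft* vertices are those of $Z=\{v:|\phi_v|\le W\}$.

W.h.p. $\phi$ is *generic* in the following sense.

* $PW\le|Z|\le3PW$.
* For every $j\ge z$, at most $j/2$ vertices have $|\phi_v|\le j/8P$.
* Each of the sixteen equal subintervals of $[-\frac12,\frac12)$ contains at least $P/17$ coordinates.
* For $1\le|t|\le P^{10}$, at least $P/2$ vertices satisfy $\cos^2(t(\phi_v+j)/2)\le1-c$ for all integers $|j|\le2$.

These follow from Chernoff bounds, applied for the last item on a fine grid of values of $t$.

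**Lemma 4.** *Let $\phi$ be generic, and let $x,x'\equiv\phi$ have sup norm below 2. Let $u=\sum\xi^vx_v$ and $u'=\sum\xi^vx'_v$, summed over a set that omits at most $\sqrt P$ vertices.*

*(a) For any interval $I$, $\Pr(u\in I)$ equals its value for a centred Gaussian of the same variance, up to $O(|I|P^{-3/2}+P^{-10})$. This variance is of order $P$.*

*(b) If $x$ and $x'$ differ at $d\ge1$ of the summed vertices, then $\Pr(|u|,|u'|\le r)\le Cr^2/\sqrt{Pd}$ for $r\ge1$.*

*Proof.* The characteristic function of $u$ is $\prod\cos^2(tx_v/2)$. Its $L^1$ distance from the Gaussian one on $[-P^{10},P^{10}]$ is $O(P^{-3/2})$, by Taylor expansion for $|t|\le1$ and by genericity elsewhere. The indicator of $I$ has a majorant and a minorant with Fourier support in this range and $L^1$ error $O(P^{-10})$ [10]. Fourier inversion gives (a).

For (b), note that $x_v-x'_v$ takes at most seven values. Among eight vertices taken from alternate subintervals, two share this value, and their coordinates $x_v$ differ by at least $1/16$. We obtain $cP$ disjoint pairs of this kind.

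Condition on the unordered values of $\xi$ in each pair and on all other entries. This determines $u-u'$, and $\Pr(|u-u'|\le2r)\le Cr/\sqrt d$ by the Littlewood–Offord inequality [11]. Except with probability $e^{-cP}$, at least $cP$ pairs have unequal entries. The same inequality, applied to their random orderings, bounds the conditional probability of $|u|\le r$ by $Cr/\sqrt P$. ∎

Part (a) and Eq. (2) give
$$\bar A^\mu(x)=\frac{Nx_\mu}{\sqrt\pi\,\|x\|_2}\left(1+O(1/P)\right)+O(P^{-7}).\tag{4}$$

Consider two turns $(x,\mu)$ and $(x',\nu)$ of an Eulerian cycle, with $\mu\ne\nu$. Let $c_{\mu\nu}$ be the covariance of $\xi^\mu\operatorname{sgn}(\xi\cdot x)$ and $\xi^\nu\operatorname{sgn}(\xi\cdot x')$, and let $t_{\mu\nu}$ be the cyclic time between the turns. Then
$$|c_{\mu\nu}|\le\frac C{\sqrt P},\qquad\text{and}\qquad|c_{\mu\nu}|\le\frac L{\sqrt{Pt_{\mu\nu}}}\quad\text{if }|x_\mu|,|x'_\nu|\le W.\tag{5}$$

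To see this, note that the product of the means is $O(1/P)$. Condition on the entries other than $\mu,\nu$, with partial sums $u,u'$. The conditional mean of the product vanishes if $|u|,|u'|>4$, which gives the first bound. If only $|u'|>4$, it still vanishes unless $u$ lies within $|x_\mu|$ of $\pm x_\nu$. For $|x_\mu|\le W$ this has probability $O(1/P)$, and the symmetric case is the same. The case $|u|,|u'|\le4$ is covered by Lemma 4(b), since Lemma 1(a) gives $\|x-x'\|_1+2\ge t_{\mu\nu}/4m$.

Let $\gamma_N$ be the centred Gaussian density of variance $N$, and put $p=2\gamma_N+P^{-10}$. Call a vertex $\mu$ *balanced* if the number of agents with $\xi_i^\mu=0$ is within $\sqrt N\log P$ of $N/2$. W.h.p. all vertices are balanced.

**Lemma 5.** *Let $\phi$ be generic. Fix an Eulerian cycle, a set $U$ of $r\le\sqrt P$ vertices, and one turn at each of them. The attendances at these turns satisfy*
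$$\Pr(\mu\text{ balanced and }A^\mu=a_\mu\text{ for all }\mu\in U)\le\exp\Big[L\Big(\frac{r^2}P+\sum_{\mu\ne\nu}|c_{\mu\nu}|\Big)\Big]\prod_{\mu\in U}p(a_\mu-\bar A^\mu).$$

*Proof.* Given all the $\xi_i$, the sums $\sum_i\omega_i^\mu$ are independent sums of fair signs. At balanced vertices, the de Moivre–Laplace estimate bounds their mass functions by $(1+L/\sqrt N)f$, where $f=2\gamma_{N/2}+P^{-10}$. It remains to bound $\mathbb E\prod f(a_\mu-B^\mu)$, where $B^\mu$ is the remaining part of Eq. (1).

We use Lindeberg's replacement method [12]. The constant term in $f$ ensures that $|f^{(j)}|\le\eta^jf$ for $j\le3$, with $\eta=L/\sqrt N$. Let $\beta$ be one agent's centred contribution to $-B$. Its coordinates are bounded by 2 and have variance $\frac12+O(1/P)$. For a fixed vector $y$, the sum $S=\sum\beta_\mu(\log f)'(y_\mu)$ satisfies $|S|\le2r\eta$ and, by Eq. (5), $\mathbb ES^2\le Cr\eta^2$. Expanding $\log f$ and then the exponential gives
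$$\mathbb E\prod_\mu\frac{f(y_\mu+\beta_\mu)}{f(y_\mu)}=1+\sum_\mu\frac{f''(y_\mu)}{4f(y_\mu)}+O\Big(\eta^2\sum_{\mu\ne\nu}|c_{\mu\nu}|+\frac{r\eta^2}P+r^2\eta^3\Big).$$
Independent Gaussians of variance $\frac12$ satisfy the same expansion. Replace the $N$ contributions one at a time and multiply the errors, using $\sqrt N\ge P$. Finally, $f*\gamma_{N/2}=p$. ∎

### The number of Eulerian orbits

For $\sigma\in\{-1,1\}^Z$, let $O_\sigma$ be the Eulerian cycle of the initial class whose cube is $\{\phi_\mu,\phi_\mu+\sigma_\mu\}$ at soft vertices and straddles zero elsewhere. We use the following terms.

* The *decision state* of $O_\sigma$ at a soft vertex $\mu$ is its turn there with $x_\mu=\phi_\mu$.
* The *margin* at that state is $M_\mu=-\sigma_\mu A^\mu$.
* The vector $\sigma$ is *consistent* if all its margins are positive.
* A soft vertex $\nu$ is *displaced* in a state if $x_\nu\ne\phi_\nu$.

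Let $\mathcal G$ be the event that $\phi$ is generic and all soft vertices are balanced.

We compare with a reference law $Q$. Under $Q$, $\phi$ is uniform. Each soft vertex independently draws an odd $a_\mu\in[-N,N]$ with weight $p(a_\mu-\kappa\phi_\mu)$, and sets $\sigma_\mu=-\operatorname{sgn}a_\mu$ and $M_\mu=|a_\mu|$. The trail is uniform and independent of all this.

**Lemma 6.** *(a) For any property $F$ of $\phi$, $\sigma$, the trail and the margins,*
$$\mathbb E\left[1_{\mathcal G}\,\#\{\sigma\text{ consistent with property }F\}\right]\le(1+o(1))\,Q(F)^{1/2}.$$

*(b) For $b\ge1$, the expected number of $\sigma$ with all margins above $-b$, counted on $\mathcal G$, is at most $2e^{Cb/h}$.*

*(c) W.h.p. every Eulerian orbit of the initial class is $O_\sigma$ for a consistent $\sigma$.*

*Proof.* Apply Lemma 5 to the decision states, with $r=|Z|$. Let $\Delta$ be $1/P$ plus the largest value of $\left|\|x\|_2^2/P-\frac13\right|$ on the cycle. By Eq. (4), $|\bar A^\mu-\kappa\phi_\mu|\le L\Delta\sqrt N$. Since $\log p$ is $L/\sqrt N$-Lipschitz, the bound becomes
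$$e^D\prod_{\mu\in Z}p(a_\mu-\kappa\phi_\mu),\qquad D=L\Big(\frac{r^2}P+r\Delta+\sum_{\mu\ne\nu}\frac1{\sqrt{Pt_{\mu\nu}}}\Big).$$
The weights at each vertex sum to $1+O(P^{-7})$, and each vector $a$ is consistent with exactly one $\sigma$. For each $\sigma$ the trail is uniform. The expectation in (a) is therefore at most $(1+o(1))\,\mathbb E_Q[e^D1_F1_{r\le3PW}]$.

By Cauchy–Schwarz it suffices to show that the fixed exponential moments of $D$ tend to one. Condition on the trail and on $r\le3PW$, so that $Lr/\sqrt P=o(1)$.

At each turn, the non-soft $|x_v|$ are independent and uniform on $[W,1-W]$. Hoeffding's inequality gives $Q(\Delta>CW+y)\le4Pe^{-cPy^2}$, so $\mathbb E_Qe^{Lr\Delta}\to1$.

For the sum in $D$, reveal the soft vertices and their signs in random order. Each decision time is uniform among at least $P$ remaining turns. It adds at most $2r/\sqrt P$ to the sum, and at most $Cr/P$ in conditional mean. The exponential moment of $L$ times the sum is thus at most $e^{Lr^2/P}\to1$. This proves (a).

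For (b), both signs $\sigma_\mu$ are allowed when $|a_\mu|<b$. After integration over $\phi_\mu$, this adds at most $Cb/\kappa$ to the total weight of each vertex. The total mass grows by a factor of at most $e^{CPb/\kappa}=e^{Cb/h}$. The normalized law still has exchangeable vertices, independent fair signs and uniform non-soft coordinates, so the estimate of $D$ is unchanged.

For (c), first consider cycles with outward turns at exactly $j\ge z\log P$ vertices. The class contains at most $(3P)^j$ of them. By genericity, at least $j/2$ of these turns have $|x_\mu|\ge j/8P$. Choose $r=\lfloor\min(j/2,\sqrt P)\rfloor$ of those and form $\sum\operatorname{sgn}(x_\mu)A^\mu$, which is negative on an orbit.

By Eq. (3), its mean is at least $crhj$. By Eq. (5), its variance is at most $CNr$, and each agent contributes at most $r$ in absolute value. Bernstein's inequality bounds the probability that it is negative by
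$$\exp\left[-cj\min(rj/z^2,h)\right]\le e^{-cj\log^2P}.$$
So w.h.p. none of these cycles is an orbit.

For any remaining cycle, let $H$ be the set of vertices having an outward turn with $|x_\mu|>W$. The cycles with $H$ empty are the $O_\sigma$. Otherwise apply Lemma 5 to the outward turns on $H$ and the decision states on $Z\setminus H$. Each vertex of $H$ adds $o(1)$ to the exponent, by the first bound of Eq. (5). It also has $|\bar A^\mu|\ge c\sqrt N\log P$, so attendances of the outward sign have total weight at most $P^{-7}$. Summing over the other vertices as in (a) bounds the expected number of these orbits, on the events already imposed, by
$$2\sum_{H\ne\emptyset}(4P^{-7})^{|H|}=o(1).\qquad∎$$

## 4 Separation in $\mu$-space

Put
$$\Lambda=P^{\varepsilon/200},\qquad k=\lceil P\Lambda^4/z^4\rceil,\qquad d_0=k\Lambda^{50}.$$
Our range of $N$ gives
$$\frac{L\Lambda^4z^2d_0^2}P\le L\Lambda^{112}\left(\frac{P^2}N+\frac{N^3}{P^8}\right)=o(1).\tag{6}$$
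This is the source of the exponent $8/3$. Call a decision state *isolated* if every other decision state, of any $O_{\sigma'}$, differs from it in more than $d_0$ coordinates of $x$.

**Lemma 7.** *W.h.p. every consistent $\sigma$ has the following properties.*

*(a) All its margins exceed $h/\Lambda$.*

*(b) At every turn of $O_\sigma$, at least 20 displaced vertices have margin at most $\Lambda^{1/2}h$.*

*(c) At most $\Lambda^5$ of its decision states have margin at most $2\Lambda^4h$, and all of these are isolated.*

*Proof.* By Lemma 6(a), it suffices to work under $Q$. There the vertices are independent. For $1\le b\le\sqrt N$, each is soft with margin at most $b$ with probability of order $b/hP$. Given this, it is displaced at a specified turn with probability $\frac12$. Markov's inequality gives (a) and the count in (c). A Chernoff bound and a union bound over the $2P$ turns give (b). It remains to prove isolation.

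*A sufficient condition.* Fix a turn of the trail, at a vertex $\mu$. At each vertex, call the most recently used exit *last* and the other exit *next*. Put $\ell=\lceil16md_0\rceil$.

A rotor walk leaves each vertex by next, last, next, and so on. Let $V_0$ consist of the vertices met within $\ell$ steps by the rotor walk from $\mu$, for either labelling of the exits at $\mu$.

Let $\mathcal W$ be the set of words in {next, last} of length at most $\ell$ that are constant after their first $\lceil\log_23m\rceil+1$ letters. It includes the empty word, and $|\mathcal W|\le L\ell$. Following a word from a vertex leads to an endpoint. Call a pair $(\nu,\nu')$ *good* if its $2|\mathcal W|$ endpoints are distinct and avoid $V_0$.

We claim that a decision state $(x,\mu)$ is isolated if all pairs of distinct vertices in $Z'=Z\setminus\{\mu\}$ are good. Suppose that a decision state $(x',\mu')$ differs from it in at most $d_0$ coordinates. Lemma 1 gives a flow with $\|g\|_1\le\ell$ and $\|g\|_\infty\le3m$. Outside $Z'$,
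$$g(\text{next})-g(\text{last})\in\{0,1\},\tag{7}$$
for a suitable labelling at $\mu$. Let $n(v)$ be the outflow at $v$.

Send $|g(e)|$ chips, of the sign of $g(e)$, along each edge $e$ leaving $Z'$. If $\mu'\ne\mu$, place one more positive chip at $\mu$. Move the two kinds of chip separately:

* Positive chips leave $v\notin Z'$ by alternate exits, starting with next, until $\max(n(v),0)$ have left.
* Negative chips do the same, starting with last, until $\max(-n(v),0)$ have left.
* Any further chip stops, as does any chip entering $Z'$.

By Eq. (7), no edge is used more than $|g(e)|$ times, so each chip makes at most $\ell$ steps.

Let $I^+(v)$ and $I^-(v)$ be the total positive and negative inflows of $g$ at $v$, counting the extra chip in $I^+(\mu)$. At $v\notin Z'$, at most $\min(I^+,I^-)$ chips of either sign can stop. At $v\in Z'$, at most $I^\pm$ of the respective sign can stop. For each sign, these capacities add up to the number of chips, so all are filled. Hence wherever a chip stops outside $Z'$, a chip of the opposite sign stops too.

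Goodness makes this impossible. By induction on the moves, the at most $3m$ chips sent along an edge split evenly until they are alone, and then follow constant words. The extra chip follows the rotor walk inside $V_0$. No chip enters $Z'$, and chips of opposite signs never reach a common vertex.

There are therefore no chips. Thus $\mu'=\mu$, and $g$ vanishes on the edges leaving $Z'$. Lemma 2 applies with the last-exit trees of the two cycles and gives $x'=x$. This proves the claim.

*Most pairs are good.* Temporarily assign the labels independently at all vertices, and fix $\mu$. Reveal $V_0$. Then explore $j=\lceil3\log P\rceil$ independent uniform pairs in turn.

Until it meets a vertex already seen, an exploration uses fresh fair bits. With fresh bits throughout, each endpoint is uniform, and two different words from the same start have the same endpoint with probability at most $1/P$. Indeed, for words of unequal lengths, each of the $m$ required equalities involves a new fair bit of the longer one. For equal lengths, the endpoints either differ at the branching bit or are independent.

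Each pair is therefore bad with conditional probability at most $Cj|\mathcal W|^2/P$. This bounds the $j$-th moment of the fraction of bad pairs. By Markov's inequality, that fraction is at most $L\ell^2/P$, except with probability $P^{-3}$.

The $2^P$ choices of a trail and a turn give distinct choices of labels and current vertex, out of $P2^P$ in all. So w.h.p. the bound on the fraction holds at all $2P$ turns of a uniform trail.

For such a trail, the expected number of decision states with margin at most $2\Lambda^4h$ and a bad pair in $Z'$ is at most
$$2P\cdot\frac{C\Lambda^4}P\cdot(2W)^2P^2\cdot\frac{L\ell^2}P.$$
This is $o(1)$ by Eq. (6). ∎

## 5 Response to a change of disorder

We now prove part (i) of the Theorem by redrawing a few strategy entries. The change is large enough to destroy a consistent cycle, and it acts almost independently on isolated states.

Put $\tau=\Lambda h$ and $N_0=\lfloor\tau^2\sqrt{P/k}\rfloor\le N$. Let $K$ be the first $k$ vertices with $|\phi_v|\ge\frac14$. The *free entries* are the strategy entries of the first $N_0$ agents at the histories in $K$. Let $\mathcal F$ specify the initial state and all other entries.

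At a decision state $y=(x,\mu)$, let $u_i(y)$ be the part of $\xi_i\cdot x$ coming from outside $K$. Call agent $i\le N_0$ *sensitive* to $y$ if $|u_i(y)|\le\Lambda^3\sqrt k$. Given $\mathcal F$, Hoeffding's inequality bounds the probability that $\operatorname{sgn}(\xi_i\cdot x)\ne\operatorname{sgn}u_i(y)$ by $2e^{-u_i(y)^2/2k}$.

W.h.p. the following hold for all decision states.

1. $\sum_{i\le N_0}e^{-u_i(y)^2/2k}\le C\tau^2$.
2. At least $c\tau^2$ agents $i\le N_0$ have $\xi_i^\mu\ne0$ and $|u_i(y)|\le\sqrt k/8$.
3. At most $h^2\Lambda^{-14}$ agents are sensitive to both of two states that differ in more than $d_0$ coordinates.

Lemma 4(a) gives the means in items 1 and 2. Lemma 4(b) bounds the mean in item 3 by $CN_0\Lambda^6k/\sqrt{Pd_0}\le Ch^2\Lambda^{-17}$. Chernoff bounds then give failure probabilities at most $\exp(-ch^2\Lambda^{-14})$. This allows a union bound over pairs of the at most $|Z|2^{|Z|}$ decision states. We work on these $\mathcal F$-measurable events and on $\mathcal G$.

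Each agent in item 2 contributes conditional variance at least $c$ to the attendance, since $|x_v|\in[\frac14,\frac34]$ on $K$. Write $\hat M=\mathbb E[M\mid\mathcal F]$ for the mean of a margin. Item 1 and Bernstein's inequality give
$$\Pr(|M-\hat M|\ge b\mid\mathcal F)\le2\exp\left[-c\min(b^2/\tau^2,b)\right].\tag{8}$$

### The candidates

Let $b\ge\Lambda^3h$. If all mean margins of $\sigma$ are at least $-2b$, then all its margins exceed $-3b$ with conditional probability at least $\frac12$. By Lemma 6(b), the expected number of such $\sigma$ is at most $4e^{Cb/h}$.

If some mean margin is below $-b$, Eq. (8) bounds the conditional probability of consistency by $2e^{-c\Lambda b/h}$. Sum over $b=2^j\Lambda^3h$ with $j\ge0$. W.h.p. every consistent $\sigma$ then has all mean margins at least $-\Lambda^3h$. By Markov's inequality, w.h.p. at most $e^{\Lambda^4}$ vectors $\sigma$ have this property, and we assume so.

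For these vectors, call a decision state *critical* if $|\hat M|\le\Lambda^4h$. This depends only on the state and on $\mathcal F$. Let $\mathcal C$ consist of those vectors that have at most $\Lambda^5$ critical states, all isolated. The set $\mathcal C$ is determined by $\mathcal F$. By Eq. (8) and Lemma 7(c), w.h.p. it contains every consistent $\sigma$.

Let $J$ and $J'$ be independent samples of the free entries. For $\sigma\in\mathcal C$, form $J^\sigma$ by using $J$ for the agents sensitive to some critical state of $\sigma$, and $J'$ for the others. Given $\mathcal F$, each $J^\sigma$ has the law of $J$.

Let $\mathcal E$ be the event that the following hold at all decision states of members of $\mathcal C$, in all these samples.

* $|M-\hat M|\le\Lambda^4h/2$.
* Every insensitive agent $i\le N_0$ has $\operatorname{sgn}(\xi_i\cdot x)=\operatorname{sgn}u_i$.
* For every $\sigma\in\mathcal C$, the attendances under $J^\sigma$ and $J'$ differ by at most $h/\Lambda$, except at the critical states of $\sigma$.

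Given the second condition, the difference in the third comes only from agents sensitive both to the state in question and to a critical state of $\sigma$. By isolation and item 3, there are at most $h^2\Lambda^{-9}$ of them. Their contributions are independent, symmetric and bounded. Each individual requirement therefore has failure probability at most $e^{-c\Lambda^6}$, and
$$\Pr(\mathcal E^c\mid\mathcal F)\le e^{-\Lambda^5}.$$
On $\mathcal E$, $\sigma$ is consistent under $J^\sigma$ exactly when it is consistent under $J$.

### A given state rarely lies on a consistent cycle

For a decision state $y$, let $\mathcal D_y$ be the event that some $\sigma'\in\mathcal C$ is consistent, has property (b) of Lemma 7, and has $y$ on its cycle.

**Lemma 8.** $\Pr(\mathcal D_y\mid\mathcal F)\le\Lambda^{-6}$.

*Proof.* Read the candidate cycles through $y$ for $2P$ turns, starting at $y$. Two of them agree until they make opposite choices at a common decision state. That state is critical, since both mean margins are at least $-\Lambda^3h$. The cycles thus form a tree that branches only at critical states. At a vertex displaced in $y$, all of them require the same choice.

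Follow this tree. At each critical state, reveal the free entries of its sensitive agents. Compute the attendance with the insensitive agents held at $\operatorname{sgn}u_i$. Take the branch that this attendance dictates, and stop if there is none. On $\mathcal E$, any consistent candidate through $y$ is the path followed, and its margins of size at most $\Lambda^{1/2}h$ occur at critical states.

At most $\Lambda^5$ critical states are met. By items 2 and 3, the agents not yet revealed give each computed margin a conditional variance of at least $c\tau^2$. By the Berry–Esseen theorem, its conditional distribution function is within $C/\tau$ of a Gaussian one. At a vertex displaced in $y$, it follows that, conditionally on the past,
$$\Pr(0<M\le\Lambda^{1/2}h)\le C\Lambda^{-1/2}(\log P)\Pr(M<0)+O(P^{-1/2}).$$
Indeed, if the Gaussian mean exceeds $\log P$ standard deviations, the left side is absorbed in the error. Otherwise the inequality follows from the bound $C\log P$ on the ratio of the standard Gaussian density to its lower tail in the relevant range.

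A negative margin ends the exploration. From any stage, the probability of meeting one more small positive margin at such a vertex is therefore at most
$$C\Lambda^{-1/2}\log P+O(\Lambda^5P^{-1/2})\le\Lambda^{-1/3}.$$
The event $\mathcal D_y$ requires twenty of them. Its probability is at most $\Lambda^{-20/3}+e^{-\Lambda^5}$. ∎

### Proof of Theorem (i)

We use a one-sided form of the coupling approach to Poisson approximation [13]. Let $X$ count the consistent members of $\mathcal C$. Put $\lambda=\mathbb E[X\mid\mathcal F]$ and $G(q)=\mathbb E[q^X\mid\mathcal F]$ for $0\le q\le1$. Since $J^\sigma$ has the law of $J$,
$$G'(q)=\sum_{\sigma\in\mathcal C}\mathbb E\left[1_{\{\sigma\text{ consistent under }J^\sigma\}}\,q^{X(J^\sigma)-1}\;\middle|\;\mathcal F\right].$$
Let $\rho$ be the conditional probability that some consistent vector fails (a) or (b) of Lemma 7. Then $\mathbb E\rho=o(1)$.

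Suppose that $\mathcal E$ holds and that $\sigma$ is consistent under $J$. Suppose also that, under $J'$, no such failure occurs and $\mathcal D_y$ does not occur for any critical state $y$ of $\sigma$.

Every candidate consistent under $J'$ then avoids the critical states of $\sigma$. Its margins exceed $h/\Lambda$, so it stays consistent under $J^\sigma$. It differs from $\sigma$, because property (b) gives it critical states of its own. Hence $X(J^\sigma)\ge1+X(J')$.

The independence of $J$ and $J'$, together with Lemma 8, now gives
$$G'(q)\le\lambda G(q)+\lambda(\rho+\Lambda^{-1})+e^{\Lambda^4-\Lambda^5}.$$
Multiplying by $e^{-\lambda q}$ and integrating from 0 to 1, we obtain
$$\Pr(X=0\mid\mathcal F)=G(0)\ge e^{-\lambda}-\rho-o(1).$$

Lemma 6(a) gives $\mathbb E[\lambda1_{\mathcal G}]\le1+o(1)$, and the events we have discarded have total probability $o(1)$. By Jensen's inequality,
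$$\Pr(X=0)\ge e^{-1}-o(1).$$
W.h.p. $\mathcal C$ contains all consistent vectors, and by Lemma 6(c) these account for all Eulerian orbits of the initial class. No sequence of outcomes leaves that class. This proves part (i). ∎

## 6 Conclusion

For random two-strategy populations in the full strategy space, the recovery described in Ref. [2] does occur after a uniform real shock when $N\ge P^3\log^4P$. The exponent 3 in this statement cannot be lowered below $8/3$.

Throughout $P^{2+\varepsilon}\le N\le P^{8/3-\varepsilon}$, the scores w.h.p. stay bounded and the game becomes periodic, using every edge equally often. Yet with probability at least $1/e-o(1)$ its period is a proper multiple of $2P$. By Lemma 3, its anti-persistence then never becomes perfect.

We have not closed the gap between the exponents $8/3$ and $3$. Our bound concerns the absence of an Eulerian orbit, and the game may also miss an orbit that exists. The theorem does not cover zero initial scores or the reduced strategy space.
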